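\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title[Counting Clusters from a Similarity Graph]{Counting Clusters without Finding Them: The Optimal Rate for Similarity Graphs in High-dimensional Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far apart clusters must be for a sparse similarity graph to reveal their number. For $n$ observations from a Gaussian mixture in dimension $d\ge n$, and $2\le\K\le n^{1/10}$ neighbors, the minimax separation $\Delta$ satisfies $\Delta^4=d/(n^{1/4}\K^{3/4})$ up to logarithmic factors. A polynomial-time estimator attains this rate from the undirected, unweighted $\K$-nearest neighbor graph. No estimator improves on it, even with the $\K$-minimum spanning tree and all its edge lengths. Labeling the observations from these graphs requires $\Delta^4$ of order $d/\K$. Hence, over a polynomially wide range of separations, the number of clusters can be found exactly although no graph-based clustering beats a trivial guess. The gain comes from the hubs of the graph, and it is lost under cosine similarity.
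\end{abstract}
\maketitle

\section{Introduction}

Many clustering pipelines first replace the data by a sparse similarity graph, such as the $\K$-nearest neighbor graph ($\K$-NN) or the union of $\K$ successive minimum spanning trees ($\K$-MST). Bai and Chu \cite{BC} use such a graph to choose the number of clusters, by maximizing a standardized count of within-cluster edges. Their method performs well in high-dimensional experiments, while its theory keeps the dimension fixed. They ask whether their separation condition can be weakened and whether directed or weighted graphs are more informative. Behind these questions lies a basic one: how far apart must high-dimensional clusters be for the graph to determine their number?

Let $\Delta$ be the least distance between two centers, in units of the noise. Methods that compare individual distances work when $\Delta^4$ exceeds $d$ \cite{DS,AK}; in this section we ignore logarithmic factors. With the coordinates available and $d\ge n$, the threshold for clustering is $\Delta^4=d/n$ \cite{Nd}. Estimation of the number of components from the coordinates is studied in \cite{Qi,GN}.

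The closest results for graphs concern two symmetric Gaussian clusters and a graph of average degree $\K$ obtained by thresholding inner products. Li and Schramm \cite{LS} test for the clusters and recover them when $d<n$ and $\K\to\infty$. Fernandez and Zhu \cite{FZ} obtain exact recovery when $\K\ge C\log n$. Both need $\Delta^4\ge d/\K$, which for very sparse graphs is no better than comparing distances. Li and Schramm leave open the problem of lower bounds that account for the information lost in forming the graph.

\subsection{Hubs in high dimensions}\label{sec:hubs}

High-dimensional Euclidean neighbor graphs contain hubs, which are observations of very large degree \cite{NRT,RNI}. Hubs are often treated as a defect to be removed \cite{SFSW}, although they have been used empirically as cluster prototypes \cite{TRMI}. The following heuristic, which the proofs do not use, shows why they matter here.

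An observation $i$ ranks the others by a score that is roughly $W_{ij}+\xi_j$. Here $W_{ij}\sim N(0,1)$, and $\xi_j\sim N(0,1/2)$ measures how close $j$ is to its own center. The neighbors are those with score above the level $\tau$ given by $e^{-\tau^2/3}=\K/n$. About $ne^{-u^2}$ observations have $\xi_j$ near $u$. Two of them share about $ne^{-(\tau-u)^2}$ neighbors, and their labels change this count by a relative amount $\Delta^4/d$. The change is visible in the spectrum of the matrix of counts when
\[
(\Delta^4/d)^2\,n^2e^{-u^2-(\tau-u)^2}\gg1 .
\]
The best choice is $u=\tau/2$, which gives $\Delta^4\gg d/(n^{1/4}\K^{3/4})$.

\subsection{Our Contribution}

Put
\[
m=n^{1/4}\K^{3/4}.
\]
For all $d\ge n$ and $2\le\K\le n^{1/10}$ we prove the following.
\begin{enumerate}
\item Above $\Delta^4=d/m$, the undirected, unweighted $\K$-NN determines the number of clusters in polynomial time (Theorem \ref{th:upper}). The centers are otherwise arbitrary, their common covariance is unknown, and a single cluster is allowed.
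\item Below $\Delta^4=d/m$, no estimator is consistent, even if it sees the $\K$-MST, the directed $\K$-NN and the lengths of all their edges (Theorem \ref{th:lower}).
\item If the noise is isotropic and all distances between centers are below $(d/\K)^{1/4}$, no clustering computed from these graphs beats a trivial guess (Theorem \ref{th:labels}).
\item With cosine similarity, counting also requires $\Delta^4\ge d/\K$ (Theorem \ref{th:cos}).
\end{enumerate}
The quantity $m$ is the root mean square degree of the $\K$-NN (Corollary \ref{cor:rms}), whereas its mean degree is of order $\K$.

Several ingredients have precedents. The second moment of the degrees is known to govern block models with independent edges \cite{GLM,JKLW}. Shared neighbors go back to \cite{JP}, and deleting the diagonal in a lopsided bipartite graph appears in \cite{FP}. The lower bound uses a spherical variant of the masked Wishart comparison of \cite{BBH}, the information percolation argument of \cite{PW}, and moment matching as in \cite{WY}. We prove the versions needed. The new difficulties are that edges compete with one another, and that the unobserved $\xi_j$ affect the graph far more than the labels do.

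Section \ref{sec:method} defines the estimator and Section \ref{sec:consis} proves its consistency. The lower bounds are in Section \ref{sec:lower}. Sections \ref{sec:dis} and \ref{sec:con} discuss the scope of the results and conclude.

\section{Estimation of $k$ from the graph alone}\label{sec:method}

\subsection{Problem setup}

We observe a graph built from
\[
x_i=\mu_{z_i}+\Sigma^{1/2}\varepsilon_i,\qquad i=1,\dots,n .
\]
The $\varepsilon_i$ are standard Gaussian vectors, the labels $z_i\in\{1,\dots,k^\star\}$ have probabilities $w_1,\dots,w_{k^\star}$, and all these variables are independent. The following holds throughout.

\begin{assumption}\label{as}
$\|\Sigma\|\le1$, $\ d:=\tr\Sigma^2\ge n$, $\ \min_aw_a\ge1/\log n$, and $2\le\K\le n^{1/10}$.
\end{assumption}

Here $\|\cdot\|$ is the operator norm. When $\Sigma$ is the identity, $d$ is the dimension. For given $n$ and $d$, let $\mathcal M(\Delta)$ be the class of these mixtures with $|\mu_a-\mu_b|\ge\Delta$ for all $a\ne b$.

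Write $i\to j$ if $x_j$ is one of the $\K$ Euclidean nearest neighbors of $x_i$. Let $G$ be the undirected, unweighted graph that joins $i$ and $j$ when $i\to j$ or $j\to i$, and let $|G_i|$ be the degree of $i$.

Let $G^+$ be the $\K$-MST together with the lengths of its edges. As in \cite{JS}, it is built by scanning all pairs from shortest to longest and placing each in the first of $\K$ forests in which it closes no cycle, if there is one. The first $\K$ edges at a vertex are always accepted, because that vertex is still isolated in some forest. Thus $G^+$ determines the directed, weighted $\K$-NN, and in particular $G$.

Let $L=\log n$. We write $A\lesssim B$, or $A=\tO(B)$, if $|A|\le L^CB$ for an absolute constant $C$ and all large $n$. We write $A\approx B$ if $A\lesssim B\lesssim A$, and reserve $\asymp$ for equality up to constant factors. ``With high probability'' means with probability tending to one, uniformly in the parameters. Finally,
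\[
\ell=L^{C_0},
\]
where the absolute constant $C_0$ is large compared with the finitely many exponents $C$ hidden in the proofs. None of these exponents depends on $C_0$.

\subsection{Hub-based estimator}

Put $D=\sqrt{nm}$ and $r=\lceil L\rceil^2$.

\begin{enumerate}
\item \emph{Bin the hubs by degree.} For $1\le t\le\lfloor\sqrt m/\ell\rfloor$ let
\[
\widehat H_t=\{h:\ D+(t-1)\ell\sqrt n\le|G_h|<D+t\ell\sqrt n\},\qquad \widehat H=\textstyle\bigcup_t\widehat H_t .
\]
\item \emph{Embed them.} For $h\ne h'$ let $N_{hh'}$ be the number of common neighbors of $h$ and $h'$ in $G$, and let $N_{hh}=0$. Restrict $N$ to $\widehat H$ and keep only the positive parts of its $r$ largest eigenvalues, which gives a matrix $\widehat N$. Let $\hat f_h$ be row $h$ of $\widehat N^{1/2}$.
\item \emph{Count in each bin.} Call $h\in\widehat H_t$ \emph{dense} if at least $\sqrt m$ members $h'$ of $\widehat H_t$ satisfy $|\hat f_h-\hat f_{h'}|\le\ell^2$. Greedily choose a maximal set of dense members whose embeddings are more than $3\ell^2$ apart, and let $\hat k_t$ be its size.
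\item \emph{Vote.} Let $\hat k$ be a median of the $\hat k_t$, or $1$ if there are no bins.
\end{enumerate}

The estimator uses only $G$ and $\K$. We will see that each cluster appears in the embedding as a curve, and that a bin cuts a short piece from every curve.

\section{Selection consistency}\label{sec:consis}

\subsection{Asymptotic properties of the hubs}

Let $\phi$ and $\bP$ be the standard normal density and upper tail. Set
\[
p=\K/n,\qquad \tau=\sqrt{3\log(1/p)},\qquad \omega=(\log L)/\tau,\qquad \beta=e^{-\tau^2/8}.
\]
Assumption \ref{as} gives
\begin{equation}\label{eq:scales}
m=ne^{-\tau^2/4}=n\beta^2,\quad D=n\beta,\quad m\beta\le n^{-1/80},\quad \K^2\le m\le n^{13/40}.
\end{equation}
For fixed $c>0$ and fixed real $t$,
\begin{equation}\label{eq:tail}
\phi(c\tau+t\omega)\asymp\sqrt L\,\bP(c\tau+t\omega)\asymp e^{-c^2\tau^2/2}L^{-ct}.
\end{equation}

We use two standard facts about a centered polynomial $Y$ of degree at most two in independent standard Gaussian variables.
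\begin{itemize}
\item[(F1)] $Y\lesssim\sqrt{\operatorname{Var}Y}$ with probability at least $1-n^{-10}$.
\item[(F2)] If $\operatorname{Var}Y\asymp1$ and the matrix of the quadratic part has norm $O(n^{-1/2})$, then for $0\le t\le L$,
\[
\Pr(Y\ge t)=\bP\big(t/\sqrt{\operatorname{Var}Y}\big)\big(1+\tO(n^{-1/2})\big).
\]
\end{itemize}
The first follows from the Hanson--Wright inequality. The second is the Cram\'er-type bound of \cite[Lemma 2.3]{SS}, which applies because the $j$th cumulant of $Y$ has modulus at most $j!\,(C/\sqrt n)^{j-2}$ for $j\ge3$.

Define $\alpha_i=\Sigma\varepsilon_i/\sqrt d$, $\lambda_{ab}=|\mu_a-\mu_b|^2/(2\sqrt d)$, and
\begin{gather*}
W_{ij}=\ip{\alpha_i}{\varepsilon_j}=W_{ji},\qquad
\xi_j=\frac{\tr\Sigma-\varepsilon_j^T\Sigma\varepsilon_j}{2\sqrt d},\\
\Lambda_{ij}=\lambda_{z_iz_j}+\frac{\ip{\Sigma^{1/2}(\mu_{z_i}-\mu_{z_j})}{\varepsilon_i-\varepsilon_j}}{\sqrt d}.
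\end{gather*}
Then $|x_i-x_j|^2=2\tr\Sigma-2\sqrt d\,(\xi_i+S_{ij})$, where
\[
S_{ij}=W_{ij}+\xi_j-\Lambda_{ij}.
\]
Hence $i\to j$ exactly when $S_{ij}$ is among the $\K$ largest scores of $i$. We have $\operatorname{Var}\xi_j=1/2$. Since $\tr\Sigma^4\le d$, (F1) shows that, outside an event of probability $n^{-8}$ which we discard,
\begin{equation}\label{eq:orth}
\ip{\alpha_i}{\alpha_j}=\one\{i=j\}+\tO(n^{-1/2})\quad\text{for all }i,j.
\end{equation}
Given $\varepsilon_i$, fact (F2) therefore applies to $W_{ij}+\xi_j$ and $W_{ij}+2\xi_j$, with variances $3/2$ and $3$. Put
\begin{gather*}
u_0=\tau/2-20\omega,\qquad J=[u_0,\ \tau/2+20\omega],\\
H=\{h:\xi_h\ge u_0\},\qquad H_J=\{h:\xi_h\in J\}.
\end{gather*}

\begin{lemma}\label{le:typ}
With high probability the following hold.
\begin{enumerate}
\item[(a)] $\Lambda_{ij}=\lambda_{z_iz_j}+\tO(n^{-1/4}\lambda_{z_iz_j}^{1/2})$ for all $i,j$. In particular $\Lambda_{ij}\ge-\omega$.
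\item[(b)] $|H|\lesssim m$. For every interval $J'\subset J$ of length at least $m^{-1/2}$, each cluster has $\approx m|J'|$ members with $\xi_h\in J'$.
\item[(c)] For each $i$, at most $L$ indices $h\in H\setminus\{i\}$ have $W_{ih}+\xi_h\ge\tau-9\omega$.
\item[(d)] For each $i$, at least $\K$ indices $j\notin H\cup\{i\}$ have $S_{ij}\ge\tau-8\omega$. Consequently, $i\to j$ implies $W_{ij}+\xi_j\ge\tau-9\omega$.
\item[(e)] $|G_j|<D$ for all $j\notin H$.
\item[(f)] Each cluster has at least $n/(2L)$ members $i\notin H$ with fewer than $\K-1$ scores above $\tau+8\omega$. Moreover, $\sum_{h\in H}\bP(\tau-\xi_h)\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (F1). By (F2), an interval $J'\subset J$ of length of order $m^{-1/2}$ contains $\xi_h$ with probability $\approx|J'|m/n$, and $\Pr(h\in H)\lesssim m/n$. Binomial concentration on a grid of such intervals gives (b).

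For (c) and (d), condition on $(z_i,\varepsilon_i)$, so that the other indices are independent. The event in (c) implies $W_{ih}+2\xi_h\ge3\tau/2-29\omega$. The expected number of such $h$ is thus $\lesssim ne^{-3\tau^2/8}=m\beta$, and there are more than $L$ with probability at most $n^{-L/100}$. By \eqref{eq:tail}, each $j$ satisfies both $z_j=z_i$ and $W_{ij}+\xi_j\ge\tau-8\omega$ with probability at least $pL^3$. So with high probability every $i$ has at least $\K L^3/2$ such indices. They have $\Lambda_{ij}=0$, and at most $L$ lie in $H$. This proves (d).

If $j\notin H$ and $i\to j$, then $W_{ij}\ge\tau/2+11\omega$. Given $\varepsilon_j$, these events are independent over $i$ and have probability at most $\beta L^{-5}$. This gives (e).

Finally, $\Pr(W_{ij}+\xi_j\ge\tau+7\omega)\le pL^{-5}$. By Markov's inequality, a given $i$ has $\K-1$ or more such indices with probability at most $2L^{-5}$. With high probability, at most $nL^{-2}$ observations do so. Together with (a), (b) and $w_a\ge1/L$, this gives the first claim of (f). The sum in (f) has expectation $\lesssim m\beta$ by the calculation for (c).
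\end{proof}

The next lemma makes the choices of the observations outside $H$ conditionally independent.

\begin{lemma}\label{le:couple}
After changing the joint law of the data and $H$ by $o(1)$ in total variation, there are a $\sigma$-field $\mathcal F$ and scores $S'_{ij}$, for $i\notin H$ and $j\ne i$, with the following properties.
\begin{enumerate}
\item[(a)] The labels, $H$, $(\xi_h)_{h\in H}$, all $\Lambda_{ij}$, and the $S'_{ij}$ with $j\notin H$ are $\mathcal F$-measurable.
\item[(b)] $S'_{ih}=g_{ih}+\xi_h-\Lambda_{ih}$ for $h\in H$, where the $g_{ih}$ are independent standard normal variables given $\mathcal F$.
\item[(c)] With high probability, $\max|S_{ij}-S'_{ij}|\le1/(2m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the labels, $H$ and $(\varepsilon_h)_{h\in H}$. Let $V$ be the span of the vectors $\Sigma^{1/2}(\mu_a-\mu_b)$, which has dimension at most $L$. With high probability $|H|\lesssim m$, \eqref{eq:orth} holds on $H$, and the projection of each $\alpha_h$ on $V$ has length $\tO(n^{-1/2})$.

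Let the columns of $A$ be the projections of the $\alpha_h$, $h\in H$, on $V^\perp$. Then $A^TA=I+\Theta$, where $\Theta$ has entries $\tO(n^{-1/2})$ and norm $o(1)$. The columns $e_h$ of $A(A^TA)^{-1/2}$ are orthonormal and lie in $V^\perp$. Since $|\sqrt{1+x}-1|\le|x|$, the distance from $e_h$ to column $h$ of $A$ is at most the length of column $h$ of $\Theta$. Hence $|\alpha_h-e_h|\lesssim\sqrt{m/n}=\beta$.

Let $\Pi$ project on the orthogonal complement of the $e_h$, and put $\Sigma'=\Pi\Sigma\Pi$. Then $\|\Sigma-\Sigma'\|_F\le2\sqrt{|H|}$. For $i,j\notin H$, define $W'_{ij}$ and $\xi'_j$ with $\Sigma'$ in place of $\Sigma$, keeping $d$, and set
\[
S'_{ij}=W'_{ij}+\xi'_j-\Lambda_{ij},\qquad g_{ih}=\ip{\varepsilon_i}{e_h}.
\]
For unconditioned Gaussian vectors, the differences $W_{ij}-W'_{ij}$, $\xi_j-\xi'_j$ and $W_{ih}-g_{ih}$ are centered with standard deviation $\lesssim\beta$. By (F1), each is $\tO(\beta)$ with probability at least $1-n^{-10}$.

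The actual $\varepsilon_i$, $i\notin H$, are independent Gaussian vectors conditioned on $\xi_i<u_0$. Condition them on $\xi'_i<u_0$ instead. Both events have probability $1-o(1)$, and by (F2) their symmetric difference has probability $\lesssim\beta m/n$. The total change in law is therefore $\tO(\beta m)=o(1)$.

The new conditioning involves only $\Pi\varepsilon_i$. Let $\mathcal F$ be generated by the $\Pi\varepsilon_i$ and the variables fixed at the start. Then (b) holds, and (a) holds because $V$ lies in the range of $\Pi$. The conditioning at most doubles each exceptional probability above, and $\tO(\beta)=o(1/m)$, which gives (c).
\end{proof}

\begin{proposition}\label{pr:curves}
With high probability there are vectors $F_h$, $h\in H_J$, and curves $f_a(u)$, $u\in J$, in a Hilbert space, and functions $\gamma_a:J\to\R$, such that the following hold.
\begin{enumerate}
\item[(a)] $|F_h-f_{z_h}(\xi_h)|\lesssim1$. On $H_J$, the Gram matrix $\Gamma=(\ip{F_h}{F_{h'}})$ satisfies $\|N-\Gamma\|\lesssim m$.
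\item[(b)] For $u,v\in J$ and $a\neq b$,
\[
|f_a(u)-f_a(v)|\lesssim\sqrt m\,|u-v|,\qquad |f_a(u)-f_b(v)|\gtrsim\sqrt m\,\min(\lambda_{ab},\omega).
\]
All the curves lie within distance $1$ of one subspace of dimension at most $r$.
\item[(c)] $\gamma_a'\approx D$ and $\gamma_a(J)\supset[D/2,3D]$. For $h\in H_J$ we have $|G_h|=\gamma_{z_h}(\xi_h)+\tO(\sqrt n)$, and for $h\in H\setminus H_J$ we have $|G_h|>2D$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Lemma \ref{le:couple} and condition on $\mathcal F$. Sums over $i$ run over $i\notin H$. Let $T_i$ and $T_i^*$ be the $(\K-1)$th and $\K$th largest of the scores $S'_{ij}$, and put $\tau_\pm=\tau\pm9\omega$. By Lemma \ref{le:typ}(d), each $i$ has $\K$ scores $S'_{ij}\ge\tau_-$ with $j\notin H$. Hence $T_i\ge T_i^*\ge\tau_-$, even if members of $H$ are omitted. By Lemma \ref{le:typ}(a),(f) and a union bound over $H$, each cluster has at least $n/(2L)$ members $i$ with $\Pr(T_i\le\tau_+)\ge1/2$. Call these \emph{regular}.

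The Hilbert space consists of families $(Y_i)_{i\notin H}$ of random variables, with squared norm $\sum_i\E Y_i^2$. Define
\begin{gather*}
F_h=\big(\bP(T_i-\xi_h+\Lambda_{ih})\big)_i,\qquad f_a(u)=\big(\bP(T_i-u+\lambda_{z_ia})\big)_i,\\
\gamma_a(u)=\sum_i\E\,\bP(T_i^*-u+\lambda_{z_ia}).
\end{gather*}
All these arguments of $\bP$ exceed $\tau/2-31\omega$, even after a shift by $1/m$. In that range $\bP\lesssim\beta$ and $\phi\lesssim\beta$. For $T\ge\tau_-$ and $h\in H_J$,
\begin{equation}\label{eq:shift}
\bP(T-\xi_h+\Lambda_{ih})-\bP(T-\xi_h+\lambda_{z_iz_h})\lesssim\beta/\sqrt m .
\end{equation}
If $\lambda_{z_iz_h}\le L$, this follows from Lemma \ref{le:typ}(a) and $m\le\sqrt n$. Otherwise both terms are at most $e^{-L^2/8}$. Since $n\beta^2=m$, we obtain $|F_h-f_{z_h}(\xi_h)|\lesssim1$.

\emph{Common neighbors.} For distinct $h,h'\in H_J$, let $T_i^{hh'}$ be the $(\K-1)$th largest $S'_{ij}$ with $h,h'$ omitted. Define symmetric matrices with zero diagonal by
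\[
(B_i^\pm)_{hh'}=\one\{\min(S'_{ih},S'_{ih'})>T_i^{hh'}\mp1/m\}.
\]
Two scores are both among the top $\K$ exactly when they exceed the $(\K-1)$th largest of the rest. Lemma \ref{le:couple}(c) therefore gives
\begin{equation}\label{eq:sand}
(B_i^-)_{hh'}\le\one\{i\to h,\ i\to h'\}\le(B_i^+)_{hh'}.
\end{equation}
The variables $g_{ih}$, $g_{ih'}$ and $T_i^{hh'}$ are independent. Also $T_i^{hh'}=T_i$ unless $S'_{ih}$ or $S'_{ih'}$ exceeds $\tau_-$, which has probability $\lesssim\beta\le1/m$. Thus
\[
\E(B_i^\pm)_{hh'}=\E\big[\bP(T_i-\xi_h+\Lambda_{ih})\,\bP(T_i-\xi_{h'}+\Lambda_{ih'})\big]+\tO(\beta^2/m).
\]
So $\sum_i\E B_i^\pm-\Gamma$ has off-diagonal entries $\tO(1)$ and diagonal entries $\tO(m)$. It has $\tO(m)$ rows, and hence norm $\tO(m)$.

The matrix $B_i^\pm$ is supported on $\mathcal R_i\times\mathcal R_i$, where $\mathcal R_i=\{h\in H_J:S'_{ih}>\tau_--1/m\}$. Indices belong to $\mathcal R_i$ independently, with probabilities $\lesssim\beta$. By \eqref{eq:scales}, $\Pr(|\mathcal R_i|>L)\le n^{-L/100}$, so we may truncate to $\|B_i^\pm\|\le L$ with a negligible change in the mean. Row $h$ of $(B_i^\pm)^2$ has sum at most $\one\{h\in\mathcal R_i\}\,|\mathcal R_i\setminus\{h\}|^2$, whose expectation is $\lesssim m\beta^2$. The matrices are independent over $i$, and the matrix Bernstein inequality \cite{Tr} gives, with high probability,
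\[
\Big\|\sum_i(B_i^\pm-\E B_i^\pm)\Big\|\lesssim1+\Big\|\sum_i\E(B_i^\pm)^2\Big\|^{1/2}\lesssim(nm\beta^2)^{1/2}=m .
\]
The norm of a matrix with nonnegative entries is monotone in those entries. Subtracting $\sum_iB_i^-$ and using \eqref{eq:sand}, we find that the zero-diagonal matrix of counts $\sum_i\one\{i\to h,\ i\to h'\}$ is within $\tO(m)$ of $\Gamma$.

Two other kinds of common neighbor contribute to $N$. The first lie in $H$. By Lemma \ref{le:typ}(c),(d), $H$ spans at most $L|H|$ edges. Their contribution has norm at most the squared Frobenius norm of the adjacency matrix on $H$, which is $\tO(m)$. The second kind are $i\notin H$ with $h\to i$ or $h'\to i$. Since $\xi_i<\xi_h$, an edge in either direction between $i\notin H$ and $h\in H$ implies $W_{ih}+\xi_h\ge\tau_-$. So each such $i$ has at most $L$ neighbors in $H$. The matrix that counts the $i\notin H$ with $h\to i$ and $i$ adjacent to $h'$ therefore has row sums at most $\K L$. Its Frobenius norm is $\lesssim\K\sqrt m\le m$. Adding its transpose completes the proof of (a).

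\emph{The curves.} The Lipschitz bound follows from $\phi\lesssim\beta$. For the separation, assume by symmetry that $u\ge v$. If $i$ is a regular member of cluster $a$ and $T_i\le\tau_+$, then coordinate $i$ of $f_a(u)-f_b(v)$ is at least
\[
\bP(T_i-u)-\bP(T_i-u+\lambda_{ab})\ge\min(\lambda_{ab},\omega)\,\phi(\tau/2+30\omega).
\]
Squaring, taking expectations and summing gives the claim. Next, expand each $f_a$ about $\tau/2$ with $\lceil L\rceil$ Taylor terms. The $j$th derivative of $\bP$ is bounded by $j!$, so the remainder has norm at most $\sqrt n\,(20\omega)^{L}\le1$. The coefficients span a space of dimension at most $k^\star\lceil L\rceil\le r$. This proves (b).

\emph{Degrees.} Using all $i$ for upper bounds and the regular $i$ for lower bounds, we get $\gamma_a'\approx n\beta=D$ and
\[
\gamma_a(\min J)\le n\bP(\tau/2+11\omega)\le\frac D2,\qquad
\gamma_a(\max J)\ge\frac n{4L}\bP(\tau/2-11\omega)\ge3D .
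\]
For $h\in H$, the degree $|G_h|$ differs from $\sum_i\one\{i\to h\}$ by at most $\K+|H|\lesssim\sqrt n$. As in \eqref{eq:sand}, this sum lies between the two sums $\sum_i\one\{S'_{ih}>T_i^{h}\pm1/m\}$, where $T_i^h$ is the $\K$th largest score with $h$ omitted. By Hoeffding's inequality, all these sums are within $L\sqrt n$ of their means with high probability.

For $h\in H_J$, replacing $T_i^h$ by $T_i^*$ as above and using \eqref{eq:shift} shows that both means equal $\gamma_{z_h}(\xi_h)+\tO(n\beta/\sqrt m)$. Here $n\beta/\sqrt m=\sqrt n$. For $h\in H\setminus H_J$, we use $T_i^h\le T_i$. The regular members of cluster $z_h$ then contribute at least $\frac n{4L}\bP(\tau/2-10\omega)\ge3D$ to either mean. This proves (c).
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:upper}
If $\Delta^4\ge\ell^6\,d/(n^{1/4}\K^{3/4})$, then $\Pr(\hat k=k^\star)\to1$ uniformly over $\mathcal M(\Delta)$.
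\end{theorem}

\begin{proof}
We work on the events of Lemma \ref{le:typ} and Proposition \ref{pr:curves}, and the rest of the argument is deterministic. The degree bounds give $\widehat H\subset H_J$. Restrict $N$ and $\Gamma$ to $\widehat H$, which preserves $\|N-\Gamma\|\lesssim m$.

Each $F_h$ is within $\tO(1)$ of a fixed subspace of dimension at most $r$. So the eigenvalues of $\Gamma$ after the first $r$ have sum $\tO(m)$. By Weyl's inequality, every eigenvalue of $N$ discarded in forming $\widehat N$ is $\tO(m)$. If $\Gamma_r$ is the best rank-$r$ approximation of $\Gamma$, then $\widehat N-\Gamma_r$ has norm $\tO(m)$ and rank at most $2r$. Hence the trace norm $\|\widehat N-\Gamma\|_1$ is $\tO(m)$. The Powers--St{\o}rmer inequality \cite{PS} for positive semidefinite matrices gives
\[
\|\widehat N^{1/2}-\Gamma^{1/2}\|_F^2\le\|\widehat N-\Gamma\|_1\lesssim m .
\]

The rows of $\Gamma^{1/2}$ have the same mutual distances as the $F_h$. Call $h$ \emph{accurate} if $\hat f_h$ is within $\ell$ of row $h$ of $\Gamma^{1/2}$. Only $\tO(m/\ell^2)$ hubs are inaccurate, so only $\tO(\sqrt m/\ell^2)$ bins contain $\sqrt m$ or more of them. These are fewer than a third of the bins. Let $\widehat H_t$ be any other bin.

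By Proposition \ref{pr:curves}(c), $\widehat H_t$ contains every $h\in H_J$ for which $\gamma_{z_h}(\xi_h)$ lies in the middle half of its degree range. For each cluster, this describes an interval of values of $\xi_h$ of length $\approx\ell\sqrt n/D=\ell/\sqrt m$. By Lemma \ref{le:typ}(b), each cluster has $\gtrsim\ell\sqrt m$ members in $\widehat H_t$, and hence at least $\sqrt m$ accurate ones.

Conversely, members of $\widehat H_t$ from one cluster have values of $\xi_h$ within $\tO(\ell/\sqrt m)$ of each other. By Proposition \ref{pr:curves}(a),(b), the accurate ones have embeddings within $\tO(\ell)\le\ell^2$ of each other. Since $\lambda_{ab}\ge\ell^3/(2\sqrt m)$, accurate hubs from different clusters are at distance $\gtrsim\ell^3$, and so more than $5\ell^2$ apart.

Every accurate member of $\widehat H_t$ is therefore dense. Every dense member is within $\ell^2$ of an accurate one, because fewer than $\sqrt m$ members are inaccurate. The dense members thus form exactly $k^\star$ nonempty groups, each of diameter at most $3\ell^2$ and more than $3\ell^2$ from the others. Hence $\hat k_t=k^\star$, and the median is $k^\star$.
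\end{proof}

\begin{corollary}\label{cor:rms}
For any centers, $n^{-1}\sum_i|G_i|^2\approx m^2$ with high probability.
\end{corollary}

\begin{proof}
The bin sizes above did not use the separation. They give $|\widehat H|\gtrsim m$, and $mD^2/n=m^2$. For the upper bound, $|G_j|\le\K+\#\{i:W_{ij}+\xi_j\ge\tau-9\omega\}$. One index $i$ is counted with probability $\lesssim p$. Two indices $i,i'$ are both counted with probability $\lesssim e^{-\tau^2/2}=m^2/n^2$, by (F2) for $W_{ij}+W_{i'j}+2\xi_j$. Markov's inequality finishes the proof.
\end{proof}

\section{Optimality}\label{sec:lower}

In this section $\Sigma=I_d$. The centers satisfy $|\mu_a|^4\le d/\ell$ and span a subspace $V$ of dimension at most $L$. We reveal most of the noise coordinates. These confine the graph to a sparse set of candidate edges that does not depend on the labels.

\subsection{Asymptotic properties of the candidate edges}

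Split $\R^d=V\oplus\R^q\oplus\R^{q'}$ with $q=\lceil d/L^3\rceil$. Write
\[
x_i=(y_i,\ \rho_iU_i,\ \rho_i'U_i'),
\]
where $U_i,U_i'$ are uniform unit vectors, independent of each other and of $(y_i,\rho_i,\rho_i')$. From now on $W$ and $\xi$ refer to the third block:
\[
W_{ij}=\sqrt{q'}\,\ip{U_i'}{U_j'},\qquad \xi_i=\frac{q'-(\rho_i')^2}{2\sqrt{q'}} .
\]
By Gaussian concentration, with high probability the \emph{closeness} of every pair satisfies
\begin{equation}\label{eq:close}
c_{ij}:=\frac{2q+2q'-|x_i-x_j|^2}{2\sqrt{q'}}=W_{ij}+\xi_i+\xi_j+\delta_{ij}+\tO(n^{-1/2}),
\end{equation}
where $\delta_{ij}$ depends only on the first two blocks and $\delta_{ij}=O(1/L)=o(\omega)$.

The inner products of $\sqrt q\,U_i$ with $\kappa$ fixed unit vectors of Gram matrix $\Gamma$ have the law of $\Gamma^{1/2}Y$. Here $Y$ has density $\psi$ proportional to $(1-|y|^2/q)_+^{(q-\kappa-2)/2}$. We write $\phi$ also for the standard normal density on $\R^\kappa$. Stirling's formula gives
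\begin{equation}\label{eq:sphere}
\psi(y)=\phi(y)\exp\{O((\kappa+|y|^2)^2/q)\}\qquad\text{for }\kappa,|y|^2\le q/2 .
\end{equation}
The same holds with $q'$. On $[-L,L]$, the densities of $W_{ij}$ and $\xi_i$ are $1+o(1)$ times those of $N(0,1)$ and $N(0,1/2)$, by \eqref{eq:sphere} and by Stirling's formula respectively.

The graph of candidate edges is
\[
M=\big\{ij:\ W_{ij}+\max(\xi_i,\ \xi_j,\ \xi_i+\xi_j-\tau/3)\ge\tau-13\omega\big\}.
\]
It depends only on the third block. Let $|M_i|$ be the degree of $i$ in $M$.

\begin{lemma}\label{le:mask}
With high probability, every edge of $G^+$ lies in $M$, and:
\begin{enumerate}
\item[(a)] $|M|\lesssim n\K$ and $\sum_i|M_i|^2\lesssim nm^2$;
\item[(b)] $M$ has at most $(L^Cm)^s$ cycles of length $s$, for every $s\ge3$;
\item[(c)] the vertices can be ordered so that each has $\tO(n^{1/5})$ earlier neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
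Condition on the first two blocks and the radii. Let $Z=\{i:\tau/3\le\xi_i\le\tau/3+\omega\}$. With high probability $|Z|\asymp np^{1/3}/\sqrt L$ and $\max_i\xi_i\le0.7\tau$. Represent the $U_i'$, $i\in Z$, as normalized Gaussian vectors and apply Gram--Schmidt. The off-diagonal coefficients $g_{ij}$ are independent standard normal variables, and each $U_j'$ is within $\tO(\sqrt{|Z|/n})$ of its basis vector. Hence, with high probability, for all $i,j\in Z$,
\[
W_{ij}-g_{ij}\lesssim p^{1/6}\le n^{-3/20},\qquad\text{so}\qquad W_{ij}-g_{ij}=o(\omega/\K).
\]

Cut $[4\tau/3-10\omega,\,4\tau/3-9\omega]$ into $\K$ equal layers. By \eqref{eq:close}, a pair in $Z$ has closeness in a given layer whenever $g_{ij}$ lies in a certain interval of length $\omega/(3\K)$ inside $[0,2\tau/3-8\omega]$. By \eqref{eq:tail}, these independent events have probability at least $L^4/|Z|$. So with high probability the pairs in each layer form a connected graph on $Z$.

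Put $t_i=\tau+\min(\xi_i,\tau/3)$. For $i\notin Z$ and $j\in Z$, we have $c_{ij}\in[t_i-12\omega,t_i-11\omega]$ whenever $W_{ij}$ lies in a certain interval of length $\omega/3$ inside $[0,2\tau/3-8\omega]$. For fixed $i$ these events are independent, with probability at least $\K L^4/|Z|$. So with high probability every $i\notin Z$ has $\K$ such edges to $Z$.

Now scan the pairs by decreasing closeness. After the $s$th layer, $Z$ is connected in each of the first $s$ forests. Indeed, by induction the edges of that layer are rejected by the first $s-1$ forests, so all are offered to forest $s$. The $\K$ edges just found at $i\notin Z$ come after all the layers. By the same induction, they leave $i$ connected to $Z$ in all $\K$ forests. Every pair with $c_{ij}<\min(t_i,t_j)-12\omega$ is therefore rejected. By \eqref{eq:close}, all accepted pairs lie in $M$.

For the counts, restrict to the event that all $|W_{ij}|$ and $|\xi_i|$ are at most $L$. Let
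\[
\eta(u,v)=\bP\big(\tau-13\omega-\max(u,v,u+v-\tau/3)\big),
\]
and let $u,v$ be independent $N(0,1/2)$ variables. Bound $\eta$ by a sum of three tails, and use $\bP(t)^2\le\bP(\sqrt2\,t)$. This gives
\[
\E\eta\lesssim e^{-\tau^2/3}+e^{-4\tau^2/9}\lesssim\K/n,\qquad
\E\eta^2\lesssim e^{-\tau^2/2}+e^{-16\tau^2/27}\lesssim m^2/n^2 .
\]
The $W_{ij}$ along a path are independent, so (a) follows from Markov's inequality.

For a cycle, expose its last vertex after the others. Its two neighbors have inner product $\tO(n^{-1/2})$. By \eqref{eq:sphere}, its two values of $W$ have joint density at most $2\phi$ on $[-L,L]^2$. The expected number of $s$-cycles is thus at most
\[
(4n)^s\,\E\big[\eta(u_1,u_2)\cdots\eta(u_s,u_1)\big]\le(4n)^s(\E\eta^2)^{s/2}.
\]
The last step bounds the trace of the $s$th power of an operator by the $s$th power of its Hilbert--Schmidt norm. Markov's inequality with the factor $L^s$, summed over $s$, gives (b).

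For (c), order the vertices by decreasing $\xi_i$. An earlier neighbor $j$ of $i$ has $W_{ij}+\max(\xi_j,2\xi_j-\tau/3)\ge\tau-13\omega$. These events are independent over $j$ and have probability $\lesssim e^{-8\tau^2/27}=p^{8/9}$. Finally, $np^{8/9}\le n^{1/5}$.
\end{proof}

Deleting rejected pairs does not affect the scan. So with high probability $G^+$ is a function of $M$ and the lengths of the edges of $M$.

\begin{lemma}\label{le:gauss}
Let $M$ be a fixed graph with properties (a)--(c) of Lemma \ref{le:mask}. Then the total variation distance between $(\sqrt q\,\ip{U_i}{U_j})_{ij\in M}$ and a standard Gaussian vector tends to zero, uniformly in $M$.
\end{lemma}

\begin{proof}
Use the order in (c), and let $\kappa\lesssim n^{1/5}$ bound the number of earlier neighbors. Let $Y_i$ collect the entries between $i$ and its earlier neighbors, and let $I+\Theta$ be the Gram matrix of those neighbors. Write $\psi_\Theta$ and $\phi_\Theta$ for the images of $\psi$ and $\phi$ under $(I+\Theta)^{1/2}$, and $\E_i$ for expectation given $Y_1,\dots,Y_{i-1}$. The conditional density of $Y_i$ is $\pi_i=\E_i\psi_\Theta$. We bound its squared Hellinger distance $\mathsf h^2(\pi_i,\phi)=\int(\sqrt{\pi_i}-\sqrt\phi)^2$.

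Apply \eqref{eq:sphere} on $|y|^2\le q^{1/3}$, outside which both laws have superpolynomially small mass. By convexity,
\[
\mathsf h^2(\E_i\psi_\Theta,\E_i\phi_\Theta)\le\mathsf h^2(\psi,\phi)=O(\kappa^4/q^2).
\]
Write $\phi_\Theta/\phi=1+\frac12y^T\Theta y+\zeta_\Theta(y)$. If $\|\Theta\|_F\le1/2$, a Gaussian integral and $\tr\Theta=0$ give
\[
\int\zeta_\Theta^2\,\phi=\det(I-\Theta^2)^{-1/2}-1-\tfrac12\|\Theta\|_F^2=O(\|\Theta\|_F^4).
\]
The opposite event has probability at most $2\kappa^2e^{-q/(8\kappa^2)}$, and always $\int|\zeta_\Theta|\phi\le2+\kappa$. Use the inequality $(\sqrt{1+a+b}-1)^2\le4a^2+2|b|$, where $b$ is the contribution of that event to $\E_i\zeta_\Theta$. Since $\E\|\Theta\|_F^4=O(\kappa^4/q^2)$, we get
\[
\E\,\mathsf h^2(\pi_i,\phi)\le C\,\E\|\E_i\Theta\|_F^2+C\kappa^4/q^2 .
\]

Consider an entry $\Theta_{hh'}=\ip{U_h}{U_{h'}}$. If $hh'\in M$, then $i,h,h'$ form a triangle, and $\E(\E_i\Theta_{hh'})^2\le1/q$. Otherwise let $\Pi$ project on the span of the $U_j$ with $hj\in M$. The reflection $U_h\mapsto2\Pi U_h-U_h$ preserves the joint law and all entries on $M$. Hence $\E_i\Theta_{hh'}=\E_i\ip{\Pi U_h}{U_{h'}}$. Because $\Pi$, $U_h$ and $U_{h'}$ are independent, its second moment is at most $|M_h|/q^2$. Summing, and using $q\gtrsim n$ and \eqref{eq:scales},
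\[
\sum_i\E\,\mathsf h^2(\pi_i,\phi)\lesssim\frac{m^3}{n}+\frac{\kappa\sum_h|M_h|^2}{n^2}+\frac{\kappa^4}n\lesssim n^{-1/40}.
\]

Finally put $X_i=(\phi/\pi_i)^{1/2}(Y_i)-1$. Then $\E_iX_i=-\mathsf h^2(\pi_i,\phi)/2$ and $\E_iX_i^2\le\mathsf h^2(\pi_i,\phi)$. So $\sum X_i$ and $\sum X_i^2$ tend to zero in probability. The likelihood ratio $\prod(1+X_i)^2$ therefore tends to one in probability, which proves the lemma.
\end{proof}

\subsection{Main results}

Let $P_{k,R}$ be the mixture with $\Sigma=I_d$ and equal weights whose centers are $Re^{2\pi\mathrm ia/k}$, $a\in\mathbb Z_k$, in a fixed plane $V\cong\mathbb C$.

\begin{theorem}\label{th:lower}
Let $R^4\le\ell^{-1}d/(n^{1/4}\K^{3/4})$ and $4\le k<k'\le L$. Then the total variation distance between the laws of $G^+$ under $P_{k,R}$ and $P_{k',R}$ tends to zero. In particular, every estimator $\tilde k$ based on $G^+$ satisfies
\[
\sup_{\mathcal M(R)}\Pr(\tilde k\ne k^\star)\ge\tfrac12-o(1).
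\]
\end{theorem}

\begin{proof}
Write $y_i=e^{2\pi\mathrm iz_i/k}v_i$. Then $v_i$ is independent of $z_i$, and its law does not depend on $k$. Reveal the third block, all $\rho_i$ and $v_i$, and, for $ij\in M$,
\begin{gather*}
Y_{ij}=\sqrt q\,\ip{U_i}{U_j}+\sigma_{ij}\cos\big(\arg v_i-\arg v_j+2\pi s_{ij}/k\big),\\
\text{where}\qquad s_{ij}=z_i-z_j,\qquad\sigma_{ij}=\sqrt q\,|v_i||v_j|/(\rho_i\rho_j).
\end{gather*}
These determine all the norms $|x_i|$ and the inner products $\ip{x_i}{x_j}$ on $M$. So with high probability they determine $G^+$, by a rule that does not involve $k$. Condition on the third block and all $\rho_i,v_i$. With high probability, $M$ has properties (a)--(c) and
\[
\sigma^2:=\max\sigma_{ij}^2\lesssim(R^4+1)/d\lesssim1/(\ell m).
\]
We make three replacements, each changing the law of $(Y_{ij})$ by $o(1)$.

\emph{Independent noise.} By Lemma \ref{le:gauss}, we may replace the $\sqrt q\,\ip{U_i}{U_j}$ by independent standard normal variables. Each $Y_e$, $e\in M$, is now the output of its own channel with input $s_e\in\mathbb Z_k$.

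\emph{Independent inputs.} We compare $(s_e)$ with independent uniform inputs. Let $P_\nu$ be the output density of one channel under the input law $\nu$, and let $\nu_0$ be uniform. The cosine has mean zero under $\nu_0$, so Jensen's inequality gives $P_{\nu_0}\ge e^{-\sigma^2/2}\phi$. Also $\int(\phi(y-t)-\phi(y))^2/\phi(y)\,dy=e^{t^2}-1$. With Pinsker's inequality, these give
\begin{equation}\label{eq:sdpi}
\begin{aligned}
\KL(P_\nu\|P_{\nu_0})&\le\chi^2(P_\nu\|P_{\nu_0})\\
&\le e^{\sigma^2/2}(e^{\sigma^2}-1)\|\nu-\nu_0\|_1^2\le6\sigma^2\KL(\nu\|\nu_0).
\end{aligned}
\end{equation}
Fix $e$, and apply \eqref{eq:sdpi} with $\nu$ the conditional law of $s_e$ given the other outputs. By the chain rule, the divergence between the two joint output laws cannot decrease if channel $e$ is replaced by one that reveals $s_e$ with probability $6\sigma^2$ and otherwise reveals nothing. Make this replacement for every $e$ in turn.

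Given the revealed edges, the divergence equals $\log k$ times the cycle rank of the graph they form. That rank is at most its number of cycles. By Lemma \ref{le:mask}(b), the original divergence is therefore at most
\[
\log k\sum_{s\ge3}(6\sigma^2L^Cm)^s=o(1).
\]

\emph{Continuous inputs.} Replace each $2\pi s_e/k$ by an independent uniform angle. The first $k-1$ moments of the cosine are unchanged. Expanding both output densities in Hermite polynomials, and using the same lower bound on the denominator, bounds the $\chi^2$-divergence per edge by
\[
e^{\sigma^2/2}\sum_{j\ge k}\frac{4\sigma^{2j}}{j!}=O(\sigma^{2k}).
\]
The total Kullback--Leibler divergence is $O(|M|\sigma^8)\lesssim n\K/(\ell m)^4\le\ell^{-4}$, and so tends to zero.

The final law does not depend on $k$, which proves the first claim. The second follows because $P_{4,R}$ and $P_{5,R}$ both belong to $\mathcal M(R)$.
\end{proof}

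As in \cite{BC}, the accuracy $\operatorname{acc}(z,\hat z)$ of an assignment $\hat z\in\{1,\dots,k^\star\}^n$ is the fraction of correct labels under the best permutation. Assigning everything to one cluster achieves $\max_aw_a+o(1)$.

\begin{theorem}\label{th:labels}
Let $\Sigma=I_d$ and $\max_{a,b}|\mu_a-\mu_b|^4\le d/(\ell\K)$. Every assignment $\hat z$ computed from $G^+$ and the parameters of the mixture satisfies
\[
\E\operatorname{acc}(z,\hat z)\le\max_aw_a+o(1).
\]
\end{theorem}

\begin{proof}
Translate so that $\mu_1=0$. Fix a third block for which Lemma \ref{le:mask}(a) holds, and let $\tilde x_i=(y_i,\rho_iU_i)$. We may assume that $\hat z$ is a function of all $|\tilde x_i|$ and of $\ip{\tilde x_i}{\tilde x_j}$, $ij\in M$. All but a fraction $\tO(\ell^{-1/2})$ of the vertices have $|M_i|\le\K\sqrt\ell$. Fix such an $i$, and condition on $(z_j,\tilde x_j)_{j\ne i}$.

Let $\Pi$ project on the span of the $\tilde x_j$ with $ij\in M$. Then $\hat z$ depends on $\tilde x_i$ only through $\Pi\tilde x_i$ and $|(I-\Pi)\tilde x_i|$, which are independent given $z_i=a$. We compare each with its law when $\mu_a$ is replaced by zero.

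For the first, the total variation distance is at most $|\Pi\mu_a|$. The Gram matrix of the neighbors dominates $(q/2)I$, except with probability $e^{-cq}$. On that event $|\Pi\mu_a|^2\le(2/q)\sum_{j:ij\in M}\ip{\mu_a}{\tilde x_j}^2$, which has expectation $\lesssim\ell^{-1/2}$.

The second is the length of a Gaussian vector in dimension at least $q/2$. Its law is unchanged if the mean is given a uniformly random direction. With $U,U'$ two independent such directions, the $\chi^2$-divergence is at most
\[
\E\exp\big(|\mu_a|^2\ip U{U'}\big)-1\le e^{|\mu_a|^4/q}-1\lesssim1/\ell .
\]

It follows that $\E[(\one\{z_i=a\}-w_a)F]\lesssim\ell^{-1/4}$ for every function $F$ of $\hat z$ and $(z_j)_{j\ne i}$ with $|F|\le1$. Put
\[
X_{ab}=\frac1n\sum_i\one\{\hat z_i=b\}\big(\one\{z_i=a\}-w_a\big).
\]
Expanding the square gives $\E X_{ab}^2\lesssim\ell^{-1/4}$. The theorem follows because $\operatorname{acc}(z,\hat z)\le\max_aw_a+\sum_{a,b}|X_{ab}|$ and $k^\star\le L$.
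\end{proof}

For example, take $\K=2$ and two equally likely isotropic clusters with $\Delta^4=dn^{-1/8}$. Then $\hat k=2$ with high probability, and $\hat k=1$ with high probability if the two centers coincide. Yet every clustering computed from $G^+$ has expected accuracy $1/2+o(1)$.

Now let $G^{\cos}$ be the directed $\K$-NN for the similarity $\ip{x_i}{x_j}/(|x_i||x_j|)$, together with the similarities on its edges.

\begin{theorem}\label{th:cos}
Let $4\le k<k'\le L$ and $R^4\le\ell^{-1}d/\max\{\K,(n\K)^{1/k}\}$. Then the total variation distance between the laws of $G^{\cos}$ under $P_{k,R}$ and $P_{k',R}$ tends to zero. Hence consistent estimation of $k^\star$ from $G^{\cos}$ over $\mathcal M(\Delta)$ requires $\Delta^4\gtrsim d/\K$.
\end{theorem}

\begin{proof}
With high probability, $\sqrt d$ times the similarity equals $W_{ij}+O(1/L)$ for all pairs. Put $\tau'=\sqrt{2\log(1/p)}$. By \eqref{eq:tail}, with high probability every $i$ has at least $\K$ values $W_{ij}\ge\tau'-8\omega$. All edges of $G^{\cos}$ then lie in $M=\{ij:W_{ij}\ge\tau'-9\omega\}$.

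The counts in Lemma \ref{le:mask} apply with a constant kernel $\eta\lesssim p$, and give (a)--(c) with $\K$ in place of $m$. Repeat the proof of Theorem \ref{th:lower}. Now $\sigma^2\le\ell^{-1/2}/\max\{\K,(n\K)^{1/k}\}$, so both the cycle sum and $|M|\sigma^{2k}$ tend to zero. For the last claim take $k'=k+1=\lfloor L\rfloor$. Then $(n\K)^{1/k}$ is bounded, and the centers are at least $R/L$ apart.
\end{proof}

\section{Discussion}\label{sec:dis}

\subsection{Scope of the assumptions}

The lower bounds concern procedures that see only the graph. They apply to the statistic of \cite{BC} when its candidate assignments are computed from the graph. They do not apply when those assignments come from $K$-means on the coordinates. They are also minimax statements, so a particular testing problem, such as one cluster against two, may be easier.

The exponent $1/4$ comes from the ratio $\operatorname{Var}\xi_j/\operatorname{Var}W_{ij}=1/2$, which is the same for every Gaussian covariance. The heuristic of Section \ref{sec:hubs} suggests other exponents for noise with a different kurtosis, but we have not proved this. We have not optimized the powers of $\log n$, and the thresholds in the estimator are not calibrated for small samples.

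\subsection{Choice of the graph and of $\K$}

Throughout $2\le\K\le n^{1/10}$, the necessary value of $\Delta^4$ falls as $\K^{-3/4}$. Theorem \ref{th:upper} uses only $G$, while Theorem \ref{th:lower} allows $G^+$. In this model, therefore, directions, lengths and the additional edges of the $\K$-MST improve the minimax separation by at most logarithmic factors.

The choice of similarity matters more. The mean square degree enters \cite{BC} as a term in a null variance, and it stays bounded in fixed dimension. By Corollary \ref{cor:rms}, in high dimensions it grows polynomially and sets the optimal rate. Normalizing the observations removes the variables $\xi_j$ that create the hubs. By Theorem \ref{th:cos}, this costs a factor of at least $(n/\K)^{1/4}$ in $\Delta^4$, up to logarithms.

\section{Conclusion}\label{sec:con}

For Gaussian mixtures with $d\ge n$, the number of clusters can be estimated from a sparse Euclidean neighbor graph down to $\Delta^4=d/(n^{1/4}\K^{3/4})$ and no further, up to logarithmic factors. Near this threshold the count is carried by a vanishing fraction of the observations, so any method that needs an accurate clustering of the graph first is polynomially suboptimal. It remains open whether the unweighted $\K$-MST attains the same rate, and what the threshold is when $d$ is much smaller than $n$.

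\end{document}
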